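\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{On the inductive bias of infinite-depth transformers:\\ attention replaces the rank by a nuclear norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the minimum weight norm with which a deep transformer can approximate an arbitrary continuous function, in the regime where deep ResNets are biased towards low rank. Transformers do not share this bias. The first two terms of their cost depend only on the \textit{range} of the function, through a quantity equivalent to a nuclear norm. We also give nearly matching bounds under ordinary weight decay, and deduce that the capacity of transformers is doubly exponential in their squared weight norm.
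\end{abstract}

\section{Introduction}

Weight decay steers training towards functions that can be represented with small weights. The inductive bias of an architecture $f_\theta$ is therefore often summarized by the representation cost
\[
\cost(g)=\inf\{\|\theta\|_F^2 : f_\theta = g\}\,.
\]
For deep fully-connected ReLU networks, Jacot \cite{J1,J2} showed that this cost behaves like a rank. After normalization, it lies between the largest rank of the Jacobian of $g$ and the ``bottleneck rank'', which is the least $k$ such that $g$ factors through $\R^k$.

Our starting point is the work of Boix-Adsera \cite{BA} on ResNets with embedding and unembedding layers. Suppose that the residual blocks are two-layer MLPs, and are penalized $\lambda$ times as much as the embedding and unembedding. It is shown there that a linear map $A$ has infinite-depth cost
\begin{equation}\label{eq:resnet}
\sum_i \phi_\lambda(\sigma_i(A)),\qquad\text{where}\qquad
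\phi_\lambda(x)=\begin{cases}x,& x\le\lambda,\\ \lambda(1+\log(x/\lambda)),& x>\lambda.\end{cases}
\end{equation}
As $\lambda\to0$, a piecewise linear function costs $\lambda\log(1/\lambda)$ times a number between its two ranks. The reason is that the blocks must amplify the signal by a factor of $1/\lambda$, and each direction is paid for separately.

Transformers are one of the motivations of \cite{BA}, but that analysis covers only their MLP blocks. This leaves the following question.

\begin{center}
\textit{Does the low-rank bias of ResNets survive attention? If not, what do transformers minimize?}
\end{center}

One might expect the bias to survive. Weight decay is known to favor low-rank attention weights \cite{TLTO,KAO}, and if the input is a single vector then attention seems to have nothing to do.

However, attention can serve as an amplifier. Once the network has made one coordinate of a start token large, attending to that token amplifies every other coordinate at negligible cost. So a transformer pays for one direction, whatever the rank of the function.

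In Section~\ref{sec:small}, we prove that as $\lambda\to0$, and with enough padding tokens, every nonzero continuous function $g$ has cost $\phi_\lambda(s(g))+o(\lambda)$. Here $s(g)$ depends only on the set of values of $g$, and is within a factor of $7$ of a nuclear norm of that set. For linear maps, the sum in \eqref{eq:resnet} moves inside, and the cost becomes $\phi_\lambda(\sum_i\sigma_i(A))+O(\lambda)$. In Section~\ref{sec:fixed}, we treat every $\lambda\le1$, including ordinary weight decay ($\lambda=1$). There the Lipschitz constant enters through an iterated logarithm, and the rank reappears inside a logarithm. In Section~\ref{sec:norm}, we observe that normalization layers lead to the same nuclear norm.

The closest earlier result on transformers is that of S\'uken\'ik, Lampert and Mondelli \cite{SLM}. For a finite training set, they reduce the regularized training of deep \textit{normalized} networks to a problem about the last layer. Their reduction applies equally to ResNets, whereas the effect in Sections~\ref{sec:small} and~\ref{sec:fixed} is caused by attention. The costs of particular attention patterns are compared in \cite{SLLM}, norm-based capacity bounds at a fixed depth are given in \cite{EGKZ}, and universal approximation without control of the norm is proved in \cite{YBRRK}. Our amplifier builds on two known ideas: attention is not globally Lipschitz \cite{KPM}, and a softmax can be operated in its linear regime \cite{GRSLLP}.

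In the networks that we build as $\lambda\to0$, almost all of the cost is spent on rank-one weight matrices. These create one large coordinate, reminiscent of the massive activations in \cite{SCKL}, while the function computed can have any rank. Low-rank structure in the weights of a transformer is thus not, by itself, evidence of a low-rank function.\footnote{As in \cite{BA}, our results concern minimum-norm weights. We make no claim that gradient descent finds them.}

\section{As $\lambda\to0$, transformers minimize a nuclear norm instead of the rank}\label{sec:small}

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. Inputs are sequences $X=(x_1,\dots,x_N)$ in a compact set $\Omega\subseteq B^N\subseteq(\R^d)^N$, which may be finite. Targets are functions $g=(g_1,\dots,g_N):\Omega\to(\R^m)^N$. Sequences carry the norm $\max_i|x_i|$, which defines $\|g\|_\infty$ and $\Lip(g)$. Unless stated otherwise, $C$ denotes an absolute constant.

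\paragraph{Architecture} We prepend a start token, and append $P\ge0$ padding tokens with $x_i=0$. Let $T=N+P$. The tokens are given one-hot positional encodings:\footnote{The factor $1/3$ is only needed for the exact additive constant in the lower bound of Theorem~\ref{thm:main}.}
\[
\xi_0=(e_0,0),\qquad \xi_i=\tfrac13(e_i,x_i)\in\R^{T+1}\times\R^d\quad\text{for } i\in[T].
\]
The residual stream starts at $z_i=W_e\xi_i\in\R^n$. Each of $L$ blocks then updates all of the tokens, by either an MLP or an attention head:
\[
z_i\leftarrow z_i+W_2\,\sigma(W_1z_i)
\qquad\text{or}\qquad
z_i\leftarrow z_i+W_OW_V\sum_{j=0}^Tp_{ij}z_j,\quad p_{ij}=\frac{e^{\langle W_Qz_i,W_Kz_j\rangle}}{\sum_k e^{\langle W_Qz_i,W_Kz_k\rangle}}\,.
\]
Here $\sigma$ is the ReLU, and each block has its own $n\times n$ matrices. The output is $f_\theta(X)=(W_uz_i)_{i\in[N]}$. There are no biases or masks, and no normalization until Section~\ref{sec:norm}. With $N=1$ and no attention blocks, this is a ResNet with depth-2 blocks in the sense of \cite{BA}.

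\paragraph{Cost of a function} We penalize every weight, with the scaling of \cite{BA}:
\[
\cost(\theta)=\frac12\|W_e\|_F^2+\frac12\|W_u\|_F^2+\frac\lambda2\sum_{W\text{ in the blocks}}\|W\|_F^2\,.
\]
In order to cover all continuous functions, we allow an error $\eps>0$ and define
\[
c_{P,\lambda}(g;\eps)=\inf\{\cost(\theta):\ L,n\ge1,\ \|f_\theta-g\|_\infty\le\eps\}\,.
\]
Let $c^{res}_\lambda(g;\eps)$ be the same infimum over networks without attention blocks.

The answer is expressed in terms of the convex set $K_g=\conv(\{0\}\cup\{g_i(X):X\in\Omega,\ i\in[N]\})$.

\begin{definition}[Nuclear norm of a function]
Let $\|g\|_*=\min\{\|A\|_*:K_g\subseteq AB\}$. This is the least sum of the semi-axes of a centered ellipsoid that contains the range of $g$.
\end{definition}

If $g_i(X)=Ax_i$ on $\Omega=B^N$, then $\|g\|_*=\|A\|_*$. The exact cost involves a variant of this quantity. It comes from a linear ResNet that acts on convex sets, with Minkowski sums in place of sums.

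\begin{definition}[Chains]
A chain consists of a segment $Z_0\ni0$ in some $\R^n$, square matrices $M_1,\dots,M_J$, and a matrix $W\in\R^{m\times n}$. It generates the increasing convex sets $Z_j=Z_{j-1}+M_jZ_{j-1}$. Its price is
\[
\mathrm{length}(Z_0)\,\|W\|_F\exp\Big(\sum_{j=1}^J\|M_j\|_*\Big).
\]
Let $s(g)$ be the infimum of the prices of chains with $K_g\subseteq WZ_J$.
\end{definition}

\begin{proposition}[Comparison with the nuclear norm]\label{prop:gauge}
We have $\|g\|_*\le s(g)\le7\|g\|_*$. If $m=1$, then $s(g)$ is the length of the interval $K_g$.
\end{proposition}

Our main result determines both the leading term of the cost and the next one.

\begin{theorem}[Cost of infinite-depth transformer as $\lambda\to0$]\label{thm:main}
For every continuous $g\not\equiv0$,
\begin{equation}\label{eq:main}
\lim_{P\to\infty}\ \limsup_{\eps\to0}\ \limsup_{\lambda\to0}\ \frac{|c_{P,\lambda}(g;\eps)-\phi_\lambda(s(g))|}{\lambda}=0\,.
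\end{equation}
Padding only matters for the exact constant. For any $P\ge0$ and $\delta>0$, if first $\eps$ and then $\lambda$ are small enough,
\begin{equation}\label{eq:sandwich}
\phi_\lambda(s(g))-\delta\lambda\ \le\ c_{P,\lambda}(g;\eps)\ \le\ \phi_\lambda(7\|g\|_*)\,.
\end{equation}
\end{theorem}

The proofs are in Sections~\ref{sec:amp} and~\ref{sec:proof}. To the precision of \eqref{eq:main}, the cost does not depend on which input is sent to which output. For example, shuffling the labels of a dataset does not change it. At leading order we get the following contrast with ResNets. An FPLF is a continuous function with finitely many affine pieces, and $\rank_J$ is the largest rank of its Jacobian in the interior of $\Omega$.

\begin{corollary}[Attention removes the low-rank bias]\label{cor:rank}
Let $N=1$, and let $g\not\equiv0$ be an FPLF on $\Omega=B$. For every $P\ge0$ and all small enough $\eps$,
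\[
\lim_{\lambda\to0}\frac{c_{P,\lambda}(g;\eps)}{\lambda\log(1/\lambda)}=1,
\qquad\text{whereas}\qquad
\liminf_{\lambda\to0}\frac{c^{res}_\lambda(g;\eps)}{\lambda\log(1/\lambda)}\ge\rank_J(g)\,.
\]
\end{corollary}
\begin{proof}
The first limit follows from \eqref{eq:sandwich}. For exact representation, the second is Theorem~3.3 of \cite{BA}. Appendix~\ref{app:volume} checks that it tolerates an error $\eps$.
\end{proof}

\subsection{Attention as an amplifier}\label{sec:amp}

A \textit{carrier of size $R$} is a coordinate of the residual stream that equals $R$ at the start token and $0$ at all other tokens. The next lemma says that a large carrier makes all other computation cheap.

\begin{lemma}\label{lem:features}
Let $\lambda\le1$, $\eps\le\frac12$, $R\ge\sqrt\lambda$ and $G,\Lambda\ge1$, and put $\bar d=T+1+Nd$. Let $h_0,\dots,h_T:\Omega\to[-\frac12,\frac12]^q$ have $\Lambda$-Lipschitz coordinates. There are an embedding and a sequence of blocks after which the stream has a carrier of size $R$, and $q$ other coordinates of token $i$ hold $G\hat h_i(X)$, where $\hat h_i$ is within $\eps$ of $h_i$ in each coordinate. Their cost is at most
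\[
\lambda\left(\frac12+\log\frac{R}{\sqrt\lambda}+2\lambda+\frac{CqTG\bar d}{R}\log\frac{qG\bar d\Lambda}{\eps\lambda}\right).
\]
\end{lemma}
\begin{proof}
\textit{The carrier}. Embed $e_0$ in a coordinate with weight $\sqrt\lambda$, at cost $\lambda/2$. An MLP block with one neuron multiplies this coordinate by $1+t$ at cost $\lambda t$. As in \cite{BA}, many such blocks with small $t$ bring it to size $R$ at cost at most $\lambda\log(R/\sqrt\lambda)+\lambda^2$.

\textit{The amplifier}. Suppose that some coordinate holds $Gu_i$ at token $i$. Take a head whose query reads this coordinate and whose key reads the carrier, each with weight $(GR)^{-1/2}$. Then $p_{i0}=e^{u_i}/(e^{u_i}+T)$. Let $W_OW_V$ send the carrier to a target coordinate with factor $\kappa(T+1)^2/(TR)$, where $\kappa>0$. Follow this by a head with $W_Q=W_K=0$ and the opposite $W_OW_V$. Together, the two heads
\begin{equation}\label{eq:pair}
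\text{add }\ \kappa\psi(u_i)\ \text{ to the target at cost at most }\ \frac{\lambda(1+8T\kappa)}{R},
\qquad\text{where }\ \psi(u)=\frac{(T+1)(e^u-1)}{e^u+T}\,.
\end{equation}
If the target is the original coordinate and $\kappa=G$, this replaces $u_i$ by $F(u_i)=u_i+\psi(u_i)$ at cost at most $9\lambda TG/R$. We call this step a \textit{doubling}.

We have $\psi(0)=0$, $\psi'(0)=1$ and $|(\log\psi')'|\le1$. So both $\psi'(u)$ and $F'(u)/2$ lie in $[e^{-|u|},e^{|u|}]$. For $|u|\le1$, the inverse iterates satisfy $|F^{-j}(u)|\le(1+1/e)^{-j}$, and these bounds sum to $e$ over $j\ge1$. Since $e^e<16$, the chain rule shows that $H_r=2^rF^{-r}$ satisfies
\begin{equation}\label{eq:distortion}
\tfrac1{16}\le H_r'\le16\quad\text{on }[-1,1],\text{ for every }r\ge0.
\end{equation}
We will write approximately $2^{-r}H_r(h_i)$ into the stream, so that $r$ doublings return approximately $h_i$.

\textit{Five blocks that approximate $H_r(h_i)$}. We ignore the cost for the moment. Every block will write to unused coordinates. Embed a copy of $(e_i,x_i)$, with $x_0=0$. The sum of the entries of $e_i$ supplies the constant $1$. For $j\in[N]$ and $k\in[d]$, an MLP computes $\sigma(x_{i,k}+2(e_i)_j-1)$, which is $x_{j,k}+1$ if $i=j$ and $0$ otherwise. A head with $W_Q=W_K=0$ averages these numbers over the tokens. Now $v=(e_i,X)\in[-1,1]^{\bar d}$ is a linear function of the state of token $i$.

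Each coordinate $\varphi$ of the map $v\mapsto H_r(h_i(X))$ takes values in $[-8,8]$ and is $16\Lambda$-Lipschitz for the $\ell_1$ norm. Let $\delta=\eps/48$, and let $\mathcal N$ be a minimal $\delta/(16\Lambda)$-net of the possible vectors $v$. For $w\in\mathcal N$, put $\varphi_w(v)=\varphi(w)+16\Lambda\|v-w\|_1$. Then $\mu=\min_w\varphi_w$ satisfies $\varphi\le\mu\le\varphi+2\delta$. Three MLP blocks compute
\[
\hat\varphi(v)=-8+\sum_{j=1}^{\lceil17/\delta\rceil}\sigma\Big(\delta-\sum_{w\in\mathcal N}\sigma\big(j\delta-8-\varphi_w(v)\big)\Big).
\]
The $j$th term lies in $[0,\delta]$. It equals $\delta$ if $j\delta-8\le\mu(v)$, and it vanishes if $(j-1)\delta-8\ge\mu(v)$. Hence $|\hat\varphi-\mu|\le\delta$, and $|\hat\varphi-\varphi|\le\eps/16$. We treat the $q$ coordinates in parallel. The squared weights of this embedding and these five blocks sum to at most $S=q(\bar d\Lambda/\eps)^{C\bar d}$, which does not depend on $r$.

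\textit{Scaling down and amplifying back}. For $\eta\le1$, multiply the embedded copy of $(e_i,x_i)$ by $\eta$, and the coordinates written by the $j$th of the five blocks by $\eta^{2j+1}$. These blocks are positively homogeneous, so this is achieved by multiplying each weight by a factor of at most $\eta$. Their cost, with the embedding, becomes at most $\eta^2S$. Set $\eta^{11}=G2^{-r}$, where $r$ is the least integer for which $\eta^2S\le\lambda^2$. Then $r\le C\bar d\log(qG\bar d\Lambda/(\eps\lambda))$.

The fifth block now writes $G2^{-r}\hat\varphi$. After $r$ doublings, this becomes $GH_r^{-1}(\hat\varphi)$, which has the required accuracy by \eqref{eq:distortion}. The $qr$ doublings cost at most $9\lambda qrTG/R$.
\end{proof}

In particular, queries and keys can be computed cheaply. This makes the choice of attention patterns free as $\lambda\to0$.

\begin{lemma}\label{lem:patterns}
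Fix a vector $a\ne0$, matrices $M_1,\dots,M_J$ and $W\ne0$, and row-stochastic matrices $\Pi_1(X),\dots,\Pi_J(X)$ indexed by the tokens and continuous in $X$. Start from $y_0=a$ and $y_1=\dots=y_T=0$. For $j=1,\dots,J$, update $y_i\leftarrow y_i+M_j\sum_k\Pi_j(X)_{ik}y_k$. Let $f_i(X)=Wy_i$ at the end. Then for every $\eps>0$,
\[
c_{P,\lambda}(f;\eps)\le\phi_\lambda\big(|a|\,\|W\|_F\,e^{\sum_j\|M_j\|_*}\big)+o(\lambda)\qquad\text{as }\lambda\to0.
\]
\end{lemma}
\begin{proof}
By rescaling and rotating, assume that $\|W\|_F=1$ and that $a$ points along a coordinate axis. After an arbitrarily small change in $f$, the entries of each $\Pi_j$ are positive and Lipschitz. Let $h_i(X)=\kappa\cdot(e_i,(\log\Pi_j(X)_{ik})_{j,k})$, with $\kappa>0$ so small that all entries lie in $[-\frac12,\frac12]$. Apply Lemma~\ref{lem:features} with $R=|a|/\sqrt\lambda$. For a fixed accuracy and fixed $G$, this costs $\lambda(\frac12+\log(|a|/\lambda)+o(1))$.

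The carrier, together with some unused coordinates, now holds the initial vectors $y_i/\sqrt\lambda$. Append $J$ heads. The $j$th has $W_OW_V=M_j$ on these coordinates, which costs $\lambda\|M_j\|_*$. Its query reads the $j$th vector of logarithms and its key reads the one-hot vector, each with factor $1/(\kappa G)$. This costs $\lambda(T+1)/(\kappa G)^2$. As the accuracy of the features improves, the pattern of this head tends to $\Pi_j$, uniformly in $X$, $\lambda$ and $G$. Finally, take $W_u=\sqrt\lambda\,W$, at cost $\lambda/2$. Send $\lambda\to0$ and then $G\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauge} and Theorem~\ref{thm:main}}\label{sec:proof}

By a \textit{zonotope} we mean a finite Minkowski sum of given segments that contain the origin. Its \textit{length} is the sum of their lengths. We use the following observation several times.
\begin{itemize}
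\item[$(\star)$] Suppose that the last set $Z$ of a chain contains a vector $v\ne0$, and let $Y$ be a zonotope of length $y$. Then the chain can be extended so that its last set contains $Z+Y$, while its price is multiplied by $e^{y/|v|}$.
\end{itemize}
To see this, write $Y=\sum_j[0,b_j]$ with $\sum_j|b_j|=y$, and append the matrices $b_jv^\top/|v|^2$.

\begin{proof}[Proof of Proposition~\ref{prop:gauge}]
\textbf{Lower bound}. Replace each $M_j$ by the terms of its singular value decomposition, applied one at a time. This keeps the price and can only enlarge $Z_J$. Now each $M_jZ_{j-1}$ is a segment of length at most $\|M_j\|\,\mathrm{diam}(Z_{j-1})$. So $Z_J$ is a zonotope of length $y\le\mathrm{length}(Z_0)\exp(\sum_j\|M_j\|_*)$.

Let $v_i\neq0$ be the differences of the endpoints of its segments, and let $V$ have columns $v_i\sqrt{y/|v_i|}$. Then $Z_J\subseteq\sum_i[-v_i,v_i]\subseteq VB$ and $\|V\|_F=y$. Therefore $\|g\|_*\le\|WV\|_*\le\|W\|_F\,y$, which is at most the price. If $m=1$, the length of $K_g$ is also at most $\|W\|_F\,y$, and it is the price of the chain with $Z_0=K_g$, $J=0$ and $W=1$.

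\textbf{Upper bound}. Let $A$ be positive semidefinite and attain $\|g\|_*>0$, and let $Q=A^{1/2}$. A standard Gaussian vector $\gamma\in\R^m$ has $\mathbb E\,\sigma(\langle u,\gamma\rangle)=|u|/\sqrt{2\pi}$ and $\mathbb E|Q\gamma|\le\|Q\|_F$. Note that $\sqrt{2\pi}<2.55$. By the law of large numbers for support functions, there are $\gamma_1,\dots,\gamma_J$ with $\sum_j[0,2.55\gamma_j/J]\supseteq B$, such that the vectors $b_j=2.55\,Q\gamma_j/J$ have $\sum_j|b_j|\le2.56\|Q\|_F$. Let $a$ lie along an extra coordinate axis, with $|a|=\sum_j|b_j|$. The chain
\begin{equation}\label{eq:simplechain}
Z_0=[0,a],\qquad M_j=b_ja^\top/|a|^2,\qquad W=[\,Q\ \ 0\,]
\end{equation}
has $WZ_J\supseteq W\sum_j[0,b_j]\supseteq AB$. Its price is at most $2.56\,e\,\|Q\|_F^2<7\|A\|_*$.
\end{proof}

Before proving the theorem, we record some bounds that hold for every transformer $f=f_\theta$. Let $\alpha=\|W_e\|_F$, $\beta=\|W_u\|_F$ and $E=e^{\cost(\theta)/\lambda}$. Let $\lambda t_\ell$ be the cost of block $\ell$, and put $\tau_\ell=t_1+\dots+t_\ell$ and $\tau=\tau_L$. Let $S_\ell$ be the convex hull of the origin and of the states of all tokens after block $\ell$, over all inputs. Let $\rho_\ell$ be the largest norm in $S_\ell$, so that $\rho_0\le\alpha$.

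Split block $\ell$ into rank-one matrices $M_{\ell,j}$. For an MLP, $M_{\ell,j}$ is the $j$th column of $W_2$ times the $j$th row of $W_1$. For a head, these are the terms of the singular value decomposition of $W_OW_V$. In both cases $\sum_j\|M_{\ell,j}\|\le t_\ell$. The update to token $i$ is $\sum_jM_{\ell,j}\zeta_j$, where $\zeta_j\in\{0,z_i\}$ for an MLP and $\zeta_j=\sum_kp_{ik}z_k$ for a head. Hence
\begin{equation}\label{eq:step}
S_\ell\subseteq S_{\ell-1}+\sum_jM_{\ell,j}S_{\ell-1},\qquad\rho_\ell\le(1+t_\ell)\rho_{\ell-1}\,.
\end{equation}
Since $u\le\sqrt\lambda\,e^{u^2/(2\lambda)-1/2}$ for all $u$, we also get
\begin{equation}\label{eq:budget}
\|f\|_\infty\le\alpha\beta e^\tau\le\lambda E/e,\qquad\alpha e^\tau\le\sqrt\lambda\,E\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound for every $P$}. Use the chain \eqref{eq:simplechain}. A partition of unity on $\Omega$ gives continuous $\pi_{ij}(X)\in[0,1]$ with $|W\sum_j\pi_{ij}(X)b_j-g_i(X)|\le\eps/2$. At step $j$, let token $i\in[N]$ attend to the start token with probability $\pi_{ij}(X)$, and otherwise to itself. The other tokens attend to themselves. Since $b_j\perp a$, token $i$ ends at $\sum_j\pi_{ij}(X)b_j$. Lemma~\ref{lem:patterns} gives the upper bound in \eqref{eq:sandwich}.

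\textbf{Upper bound for large $P$}. Take a chain for $g$ whose price is close to $s(g)$. We may assume that $Z_0=[0,a]$. Indeed, $k$ steps with the matrix $-(r/k)aa^\top/|a|^2$ turn $[0,a]$ into a segment that tends to $[-a\sinh r,\,a\cosh r]$ as $k\to\infty$. This multiplies both the price and the limiting length by $e^r$. Every segment through the origin lies in the relative interior of a slightly longer segment of this form.

Let $V_0=\{0,a\}$ and $V_j=V_{j-1}+M_jV_{j-1}$. These finite sets increase, and $Z_j=\conv V_j$. Each $v\in V_J$ has a trajectory $v^0,\dots,v^J=v$ with $v^j\in V_j$, where $v^j=v^{j-1}+M_ju$ for some $u=u(v,j)\in V_{j-1}$. By taking $u=0$ once the trajectory has arrived, we arrange that $v^j=v$ whenever $v\in V_j$.

Let $P\ge|V_J|$, and assign a padding token to each $v\in V_J$. Suppose that it starts at $v^0$, and that at step $j$ it attends only to the token of $u(v,j)$. By induction, that token is then located at $u(v,j)$, so every padding token follows its trajectory. Choose continuous convex weights $\pi_{iv}(X)$ with $|W\sum_v\pi_{iv}(X)v-g_i(X)|\le\eps/2$. Give token $i\in[N]$ the corresponding convex combination of the starting points and of the attention rows. It then ends at $\sum_v\pi_{iv}(X)v$.

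It remains to put the tokens at their starting points in $[0,a]$. Begin with the start token at $\eta a$ and all others at $0$. Run $k$ steps with the matrix $t\,aa^\top/|a|^2$, where $(1+t)^k=1+1/\eta$. The start token and the token of $v=0$ attend to themselves. A token that attends to these two with probabilities $p$ and $1-p$ ends at $pa$. As $k\to\infty$, we have $\eta|a|e^{kt}\to(1+\eta)|a|$. Since $\eta$ is arbitrary, Lemma~\ref{lem:patterns} gives the upper bound in \eqref{eq:main}.

\textbf{Lower bound}. We prove the first inequality in \eqref{eq:sandwich}, which also completes \eqref{eq:main}. The idea is that an efficient network squeezes its states close to a segment in an early layer, and is dominated by a chain from then on. In this part, the constants $c,C>0$ may depend on $g$ and $P$.

Let $\|f-g\|_\infty\le\eps\le\|g\|_\infty/2$. We may assume that $\lambda E\le e\,s(g)$, since otherwise the cost exceeds $\phi_\lambda(s(g))$. We have $\|f\|_\infty\le\beta\rho_\ell e^{\tau-\tau_\ell}$, so \eqref{eq:budget} gives
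\begin{equation}\label{eq:efficient}
\rho_\ell\ge c\,\alpha e^{\tau_\ell}\qquad\text{for all }\ell.
\end{equation}
With \eqref{eq:step}, this implies $\prod_\ell(1+t_\ell)e^{-t_\ell}\ge c$, so every $t_\ell\le C$. The cost is at most $\lambda\log(C/\lambda)$. Hence $\alpha,\beta\to0$ and $\tau\to\infty$ as $\lambda\to0$, uniformly over the networks considered.

\textit{The early layers}. Fix a large $\Delta$, and let $\ell_*$ be the first index with $\tau_{\ell_*}\ge2\Delta$. Up to block $\ell_*$, all attention logits have absolute value at most $t_\ell\rho_{\ell-1}^2\le C\alpha^2e^{4\Delta}$. This is at most $\frac12$ for small $\lambda$. Let $\Xi$ consist of the origin and of all averages $\sum_kp_{ik}\xi_k$ produced by such logits. The log-odds of $p_{i0}$ vary by at most $2$, so $p_{i0}$ varies by at most $\frac12$. Two such averages are thus at squared distance at most $\frac14+\frac29+\frac49<1$. Therefore $\mathrm{diam}\,\Xi\le1$.

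For $\ell\le\ell_*$, we construct a zonotope $Y_\ell$ that contains every displacement $z_i-W_e\xi_i$ after block $\ell$. Let $y_\ell$ be its length and $D_\ell$ its diameter. Start from $Y_0=\{0\}$, and write $M_{\ell,j}=bw^\top$ with $|w|=1$. In an MLP, this term adds a vector in $[0,\alpha+D_{\ell-1}]\,b$. In a head, it adds a vector in $\langle w,W_e\Xi+Y_{\ell-1}\rangle\, b$. In both cases, the vector lies in a fixed segment through the origin of length at most $|b|(\alpha+D_{\ell-1})$. Let $Y_\ell$ be the sum of $Y_{\ell-1}$ and these segments. With $q_\ell=(\alpha+D_\ell)/(\alpha+y_\ell)\le1$, we obtain
\begin{equation}\label{eq:early}
\rho_\ell\le\alpha+y_\ell\le\alpha\exp\Big(\sum_{j\le\ell}t_jq_{j-1}\Big).
\end{equation}

\textit{One direction dominates}. Comparing \eqref{eq:early} with \eqref{eq:efficient} gives $\sum_{\ell\le\ell_*}t_\ell(1-q_{\ell-1})\le C$. The blocks $\ell\le\ell_*$ with $\tau_{\ell-1}\ge\Delta$ have $\sum t_\ell\ge\Delta-C$. So there is $k<\ell_*$ with $\tau_k\ge\Delta$ and $1-q_k\le C/\Delta$. For this $k$, \eqref{eq:efficient} also gives $\alpha\le Ce^{-\Delta}(\alpha+y_k)$. If $\Delta$ is large, it follows that
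\[
\alpha\le Ce^{-\Delta}D_k,\qquad y_k\le(1+C/\Delta)D_k,\qquad D_k\le\alpha e^{\tau_k}.
\]
Let $Z_0$ be the projection of $Y_k$ on the line through the origin parallel to a diameter. It has length $D_k$, which is the total length of the projections of the segments of $Y_k$. By the triangle inequality in the plane, their orthogonal components have total length at most $\sqrt{y_k^2-D_k^2}\le CD_k/\sqrt\Delta$. Also, $S_0$ lies in the image of a cube under $W_e$, which is a zonotope of length at most $C\alpha$. Hence $S_k\subseteq S_0+Y_k\subseteq Z_0+Y$ for a zonotope $Y$ of length at most $CD_k/\sqrt\Delta$.

\textit{Building a chain}. Start from $Z_0$, which contains a vector of norm at least $D_k/2$, and add $Y$ using $(\star)$. Then apply the matrices $M_{\ell,j}$ with $\ell>k$ in order, and take $W=W_u$. By \eqref{eq:step}, the last set contains $S_L$, so its image contains $K_f$. The price is at most
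\[
D_k\,\beta\,e^{\tau-\tau_k+C/\sqrt\Delta}\le\alpha\beta e^{\tau+C/\sqrt\Delta}\le(\lambda E/e)\,e^{C/\sqrt\Delta}.
\]
To cover $K_g\subseteq K_f+\eps B$, add $m$ new coordinates and replace $W$ by $[\,W_u\ \ \beta\sqrt\eps\,I_m\,]$. The last set contains a vector of norm at least $\|f\|_\infty/\beta$. So $(\star)$ adds the cube $[-\sqrt\eps/\beta,\sqrt\eps/\beta]^m$ in the new coordinates, and the price grows by a total factor of at most $e^{C\sqrt\eps}$. We conclude that
\[
\cost(\theta)=\lambda\log E\ge\phi_\lambda(s(g))-C\lambda\big(\sqrt\eps+1/\sqrt\Delta\big).
\]
Taking $\eps$ small and $\Delta$ large finishes the proof.
\end{proof}

\section{At fixed $\lambda$, attention puts the rank inside a logarithm}\label{sec:fixed}

When $\lambda$ is fixed, amplification is cheap but no longer free. Write $\log_+=\max(\log,0)$, and define
\[
\Phi_\lambda(g)=\frac{\|g\|_\infty}{\lambda}+\frac{\log_+\Lip(g)}{\sqrt\lambda}\,.
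\]
The cost is $\lambda\log\Phi_\lambda$, up to a term that is logarithmic in the dimensions and doubly logarithmic in the accuracy.

\begin{theorem}[Cost at every $\lambda\le1$]\label{thm:fixed}
Let $\lambda\in(0,1]$. Every transformer satisfies
\[
\cost(\theta)\ge\lambda\log\Phi_\lambda(f_\theta)-\lambda\log2\,.
\]
Conversely, every Lipschitz $g$ with $\|g\|_\infty\ge1$ and every $\eps\le\frac12$ satisfy
\[
c_{0,\lambda}(g;\eps)\le\lambda\log\Phi_\lambda(g)+C\lambda\log\big(dmN\log(2/\eps)\big)\,.
\]
\end{theorem}
\begin{proof}
\textbf{Lower bound}. Consider a head of cost $\lambda t$ acting on states of norm at most $\rho$. Let $M=W_OW_V$ and $A=W_Q^\top W_K$, so that $\|M\|+\|A\|\le t$. If each state moves at speed at most $1$, then each logit moves at speed at most $2\|A\|\rho$. Each row of probabilities then moves at speed at most $4\|A\|\rho$ in $\ell_1$. So the block is the identity plus a map with Lipschitz constant at most
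\begin{equation}\label{eq:blocklip}
\|M\|+4\|M\|\|A\|\rho^2\le t+t^2\rho^2\le e^{t+t\rho}-1\,,
\end{equation}
where we used $1+u^2\le e^u$ for $u\ge0$. The same bound holds for an MLP. By \eqref{eq:step}, we have $\rho_\ell\le\bar\rho_\ell:=\alpha\prod_{j\le\ell}(1+t_j)$. Since $t_\ell\bar\rho_{\ell-1}=\bar\rho_\ell-\bar\rho_{\ell-1}$, a telescoping sum gives
\begin{equation}\label{eq:telescope}
\sum_\ell t_\ell\rho_{\ell-1}\le\alpha e^\tau\le\sqrt\lambda\,E\,.
\end{equation}
Hence $\Lip(f)\le\alpha\beta e^\tau e^{\sqrt\lambda E}$. By \eqref{eq:budget}, $\log_+\Lip(f)\le\lambda E/e+\sqrt\lambda E$, and so $\Phi_\lambda(f)\le(1+2/e)E\le2E$.

\textbf{Upper bound}. Let $\omega=\|g\|_\infty$ and $\Lambda=\max(1,\Lip g)$. Since $\psi'(u)\ge e^{-|u|}$, the image of $[-\frac12,\frac12]$ under $\psi$ contains $[-\frac13,\frac13]$. Apply Lemma~\ref{lem:features} to $h_0=0$ and $h_i=\psi^{-1}(g_i/(3\omega))$, with $G=1$ and accuracy $\eps'=\eps/(9\omega\sqrt m)$. Use \eqref{eq:pair} with $\kappa=3\omega\sqrt{m/\lambda}$ to write $\kappa\psi(\hat h_i)$ to $m$ unused coordinates. Read them out with factor $\sqrt{\lambda/m}$, at cost $\lambda/2$. The output $3\omega\psi(\hat h_i)$ is within $\eps$ of $g_i$, because $\psi'\le e$ on $[-1,1]$.

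If we choose
\[
R=m(1+8N\kappa)+mN\bar d\,\log\frac{m\bar d\Lambda}{\eps'\lambda}\,,
\]
then the total cost is at most $\lambda\log(R/\sqrt\lambda)+C\lambda$. Finally, $\log(\omega/\lambda)\le2\omega/\sqrt\lambda$ implies that $R/\sqrt\lambda\le(2dmN)^C\log(2/\eps)\,\Phi_\lambda(g)$.
\end{proof}

Under ordinary weight decay, this separates transformers from ResNets by an exponential, even when the input is a single vector.

\begin{corollary}[Exponential separations at $\lambda=1$]\label{cor:sep}
Let $\lambda=N=1$, $P=0$ and $\Omega=B\subseteq\R^d$.
\begin{itemize}
\item \textbf{Full-rank maps}. For $d\ge2$, the identity has $c_{0,1}(\mathrm{id};\frac12)\le C\log d$, whereas $c^{res}_1(\mathrm{id};\frac12)\ge(1-\log2)d$.
\item \textbf{Capacity}. Fix $d$. Let $\nu(b)$ be the largest size of a set of inputs on which every $\{0,1\}$-labeling can be fit to within $\frac14$ at cost at most $b$. As $b\to\infty$, transformers have $\nu(b)=\exp(\Theta(e^b))$, whereas ResNets have $\nu(b)\le\exp(O(b))$.
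\end{itemize}
\end{corollary}
\begin{proof}
The first item follows from Theorem~\ref{thm:fixed} and Appendix~\ref{app:volume}. For the second, any $\nu$ inputs contain a pair at distance $O(\nu^{-1/d})$. Giving them different labels forces $\Lip(f)\ge c\nu^{1/d}$. Now use $\log\Lip(f)\le2e^b$ for transformers, and $\Lip(f)\le\alpha\beta e^\tau\le e^b$ for ResNets. Conversely, a nonzero labeling of $\nu$ equally spaced points on a diameter extends to a function with sup norm $1$ and Lipschitz constant at most $\nu$. Theorem~\ref{thm:fixed} fits it at cost $\log\log\nu+O(1)$.
\end{proof}

We can now locate what remains of the rank. Theorem~\ref{thm:main} concerns outputs that are large relative to $\lambda$. These force a large carrier, which then does all of the amplification. If instead the \textit{inputs} are small, the carrier is built only for the sake of amplification, and its best size is proportional to the number of doublings. Recall that $\rank_{BN}(g)$ is the least $k$ such that $g$ is a composition of two FPLFs through $\R^k$.

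\begin{theorem}[Exponential of the cost sandwiched by nonlinear ranks]\label{thm:rank}
Let $g$ be a nonconstant FPLF on $B^N$, and let $g_\Gamma(X)=g(\Gamma X)$ on $B^N/\Gamma$. For all small enough $\eps$,
\[
\frac{\rank_J(g)}{4(N+1)^3}\le\liminf_{\Gamma\to\infty}\frac{\exp c_{0,1}(g_\Gamma;\eps)}{\log\Gamma}\le\limsup_{\Gamma\to\infty}\frac{\exp c_{0,1}(g_\Gamma;\eps)}{\log\Gamma}\le CN\rank_{BN}(g)\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rank}. The rank multiplies the cost of a ResNet, but here only its logarithm is added to the cost of a transformer.

\section{Normalization leads to the same nuclear norm}\label{sec:norm}

In a \textit{pre-norm} transformer, each block and the unembedding read $\diag(\gamma)z_i/|z_i|$ instead of $z_i$. Each has its own gain vector $\gamma$, which is penalized like its other weights. This case is much simpler, because of the well-known scale invariance of normalized networks \cite{vL}. The following is a function-space counterpart of the reduction in \cite{SLM}.

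\begin{proposition}[Cost with normalization]\label{prop:norm}
For every $\lambda>0$ and every continuous $g$, the infimal cost of approximating $g$ to within $\eps$ by a pre-norm transformer tends to $\|g\|_*$ as $\eps\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:norm}. Normalization therefore does not restore the low-rank bias.

\appendix

\section{Deferred details for Corollaries~\ref{cor:rank} and~\ref{cor:sep}}\label{app:volume}

We check that Jacobian lower bounds tolerate a small uniform error. For fully-connected networks, a related statement appears in \cite{OP}.

\begin{lemma}\label{lem:volume}
Suppose that $g$ is affine on a ball in $\Omega$, with Jacobian $A$ of rank $k\ge1$. If $\eps$ is small enough, every Lipschitz $f$ with $\|f-g\|_\infty\le\eps$ satisfies $\prod_{i\le k}\sigma_i(Jf)\ge2^{-k}\prod_{i\le k}\sigma_i(A)$ on a set of positive measure. For the identity on $B$, one can take $\eps=\frac12$.
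\end{lemma}
\begin{proof}
Take a $k$-dimensional disc of radius $r$ in the ball, parallel to the row space of $A$ and centered at $X_0$. For small $\eps$, the map $v\mapsto A^+(f(X_0+v)-g(X_0))$ moves each point by at most $r/2$. By Brouwer's fixed point theorem, its image contains the disc of radius $r/2$. By the area formula, its Jacobian determinant has absolute value at least $2^{-k}$ on a subset of positive measure of the disc. Apply Fubini's theorem to a family of parallel discs. For the identity, take the disc to be $B$.
\end{proof}

The proof of Theorem~3.3 in \cite{BA}, together with \eqref{eq:resnet}, shows that a ResNet computing $f$ has cost at least $\sum_i\phi_\lambda(\sigma_i(Jf(x)))$ for almost every $x$. We have $\phi_\lambda(u)\ge\lambda(1+\log(u/\lambda))$ for all $u>0$. So Lemma~\ref{lem:volume} gives
\[
c^{res}_\lambda(g;\eps)\ge\lambda\sum_{i\le k}\Big(1+\log\frac{\sigma_i(A)}{2\lambda}\Big),
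\]
which implies the lower bounds on $c^{res}$ in both corollaries.

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\textbf{Lower bound}. Let $\mathcal V(A)=\sum_i\log_+\sigma_i(A)=\max_k\log\prod_{i\le k}\sigma_i(A)$. We use three standard facts. First, $\mathcal V(AA')\le\mathcal V(A)+\mathcal V(A')$. Second, $\mathcal V(I+A)\le\|A\|_*$. Third, if $A-A'$ has rank at most $r$, then $\sigma_{i+r}(A)\le\sigma_i(A')$, and so $\mathcal V(A)\le\mathcal V(A')+r\log_+\|A\|$.

Let $\bar N=N+1$. At almost every input, $Jf$ is the product of the Jacobians of the layers, with the ReLU patterns frozen. The embedding and unembedding contribute at most $\bar N(\alpha^2+\beta^2)/2$ to $\mathcal V$, and an MLP block contributes at most $\bar Nt_\ell$.

The Jacobian of a head is $I+(p_{ij})\otimes W_OW_V$, plus a term that factors through the $\bar N^2$ probabilities. We have $\|(p_{ij})\otimes W_OW_V\|_*\le\bar Nt_\ell$. By \eqref{eq:blocklip}, the Euclidean operator norm of the whole Jacobian is at most $1+\bar N(e^{t_\ell(1+\rho_{\ell-1})}-1)\le e^{\bar Nt_\ell(1+\rho_{\ell-1})}$. So the head contributes at most $2\bar N^3t_\ell(1+\rho_{\ell-1})$. Summing over the layers and using \eqref{eq:telescope},
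\[
\mathcal V(Jf)\le2\bar N^3(\cost(\theta)+E)\le4\bar N^3E\,.
\]
On the other hand, Lemma~\ref{lem:volume} applied to $f(\cdot/\Gamma)$ shows that $\mathcal V(Jf)\ge\rank_J(g)\log\Gamma-O(1)$ on a set of positive measure.

\textbf{Upper bound}. Let $k=\rank_{BN}(g)$, and write $g=\tilde g\circ h$ with FPLFs $h:B^N\to[-\frac12,\frac12]^k$ and $\tilde g:\R^k\to(\R^m)^N$. Below, $O(1)$ terms may depend on $g$ and $\eps$, but not on $\Gamma$ or $R$.

\textit{Amplifying the bottleneck}. Run the construction of Lemma~\ref{lem:features} with $G=1$ and every $h_i=h$, but divide the embedded copy of $e_i$ by $\Gamma$. By homogeneity, the five blocks compute the same function of $\Gamma X$ as before, divided by $\Gamma$. So we set $\eta^{11}=\Gamma2^{-r}$, and $r=\log_2\Gamma+O(1)$ doublings suffice for each of the $k$ coordinates. Every token now holds an approximation $\hat h$ of $h(\Gamma X)$, to any fixed accuracy.

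\textit{Computing the output}. Embed a second copy of $e_i$, with a fixed weight and at cost at most $1$. Let $\omega\ge1$ bound $\tilde g$ on $[-1,1]^k$. Repeat the last three of the five blocks on the input $v=(e_i,\hat h)$, now with target $\psi^{-1}(\tilde g_i(\hat h)/(3\omega))$ for $i\in[N]$. Scale these blocks down until they cost at most $1$, and amplify back with $O(1)$ doublings. Then produce the output as in the proof of Theorem~\ref{thm:fixed}.

\textit{Computing the total cost}. The cost is at most $\log R+C+(9Nk\log_2\Gamma+O(1))/R$. Take $R=Nk\log\Gamma$. \qed

\section{Proof of Proposition~\ref{prop:norm}}\label{app:norm}

\textbf{Lower bound}. The outputs lie in $AB$, where $A=W_u\diag(\gamma)$ and $\|A\|_*\le\frac12\|W_u\|_F^2+\frac12|\gamma|^2\le\cost(\theta)$. Comparing support functions gives
\[
K_g\subseteq AB+\eps B\subseteq\sqrt{1+\eps}\,(AA^\top+\eps I)^{1/2}B\,.
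\]
Hence $\|g\|_*\le\sqrt{1+\eps}\,(\cost(\theta)+m\sqrt\eps)$.

\textbf{Upper bound}. Let $A=U\Sigma$ attain $\|g\|_*$, with $U$ orthogonal and $\Sigma$ nonnegative and diagonal. The unit vectors $h_i=(A^+g_i,\sqrt{1-|A^+g_i|^2})$ are continuous in $X$. Without normalization, the five-block construction in Lemma~\ref{lem:features} computes an arbitrarily good approximation $\hat h_i$ of them.

Multiply its embedding by $\eta$ and its last matrix $W_2$ by $\eta^{-2}$. Embed one more coordinate that equals $1$ at every token, and insert normalization with unit gains. Each block reads states of norm $1+O(\eta^2)$, so the final state is $\eta^{-1}(\hat h_i+o(1))$ as $\eta\to0$. Its normalization is therefore as close to $h_i$ as we like. Read out its first $m$ coordinates with the gains $\Sigma^{1/2}$ and the matrix $W_u=U\Sigma^{1/2}$, at cost $\|A\|_*$.

Finally, multiply $W_e$ by $r^3$, and multiply the gain and the two nonzero matrices of each block by $r$. This multiplies the residual stream by $r^3$ and leaves the output unchanged. As $r\to0$, the cost tends to $\|A\|_*=\|g\|_*$. \qed

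\end{document}
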